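# Sharp convergence rates for the multipliers in a penalty approach to a discretized double obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the multiplier estimate for Wang's power penalty method can be improved. The mapping is assumed to be $\xi$-monotone with $\xi\ge2$ and locally $\gamma$-Hölder, and the constraint matrix to have full row rank. With $r=\lambda^{-k/(\xi-1)}$, where $\lambda$ and $k$ are the penalty parameters, the known bound is $O(r^\gamma)$. We show that the optimal exponent is $\theta=\gamma\xi/(1+\gamma)$ for optimization problems, and $\min\{1,\theta\}$ for a class of tame mappings containing the semialgebraic ones. For general mappings and $\gamma<1$, the exponent $\gamma$ is optimal, but it can be attained at only $O(\log N)$ of the values $\lambda=2,4,\dots,2^N$. For each $\rho$ strictly between $\gamma$ and $\min\{1,\theta\}$, we find the largest possible upper density, on a doubly logarithmic scale, of the parameters at which the error is at least a constant times $r^\rho$. Until it reaches one, this density is proportional to the number of degrees of freedom left by the constraints with non-zero multipliers.

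**Keywords.** Double obstacle problem, mixed complementarity problem, penalty method, Lagrange multipliers, lower bounds, convergence rates.

## 1 Introduction

Two-sided bounds on derivatives occur in plasticity, shape-preserving approximation and option pricing with transaction costs. After discretization and a translation, a typical model is
$$\min_{x\in\mathbb R^m}F(x)\quad\text{subject to}\quad -b\le Ax\le0,$$
where $A$ is an $n\times m$ matrix and $b>0$. With $f=\nabla F$, its optimality conditions are as follows.

**Problem 1.1** *Find $(x,y,z)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ such that*
$$f(x)-A^\top y+A^\top z=0,\quad y,z\le0,\quad -b\le Ax\le0,\quad y^\top Ax=z^\top(Ax+b)=0.$$

We also allow mappings $f$ that are not gradients, such as those produced by convection terms.

Following [5, 10], Wang [11] approximated Problem 1.1 by the penalty equation
$$f(x_\lambda)-A^\top y_\lambda+A^\top z_\lambda=0,\qquad Ax_\lambda+\lambda[y_\lambda]_+^{1/k}=0,\qquad -Ax_\lambda-b+\lambda[z_\lambda]_+^{1/k}=0.\tag{1.1}$$
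Here $\lambda\ge1$, $k>0$ is fixed, $[v]_\pm=\max\{\pm v,0\}$, and powers act componentwise. We write $\|\cdot\|$ for the Euclidean norm and assume the following throughout.

**A1.** $f$ is $\gamma$-Hölder continuous on bounded sets, where $0<\gamma\le1$.

**A2.** There are $\alpha>0$ and $\xi\ge2$ with $(f(p)-f(p'))^\top(p-p')\ge\alpha\|p-p'\|^\xi$ for all $p,p'\in\mathbb R^m$.

**A3.** $\operatorname{Rank}(A)=n$.

In [11] the range of $\xi$ is $(1,2]$ and the Hölder bound is global. Our assumptions lose no case. Indeed, cutting a segment into $N$ equal parts improves $\alpha$ to $N^{2-\xi}\alpha$, so no mapping satisfies the inequality in A2 with $\xi<2$.

Put
$$\varepsilon=\lambda^{-k},\qquad r=\varepsilon^{1/(\xi-1)},\qquad \theta=\frac{\gamma\xi}{1+\gamma},\qquad \mathcal E(\lambda)=\|y_\lambda-y\|+\|z_\lambda-z\|.$$
Theorem 3.1 and Corollary 3.1 of [11] give
$$\|x_\lambda-x\|=O(r),\qquad \mathcal E(\lambda)=O(r^\gamma),\tag{1.2}$$
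and these bounds remain valid under A1–A3. Related methods have been analysed for bounded complementarity problems [12], nonlinear constraints [15] and $M$-matrices [14]. We know of no earlier improvement of the second bound in (1.2) under these assumptions, and of no earlier matching example.

We first show that the optimal exponent is $\theta$ when $f$ is a gradient, and $\min\{1,\theta\}$ when $f$ is tame in the sense of Section 3. Note that $\theta>\gamma$ unless $\xi=2$ and $\gamma=1$. For the optimization problem of [11], the rate $\lambda^{-k\gamma}$ thus becomes $\lambda^{-2k\gamma/(1+\gamma)}$.

For general $f$ and $\gamma<1$, the exponent $\gamma$ cannot be improved. However, a single problem cannot be this slow often, and our main result measures how often it can be slow. Let
$$d=m-\#\{j:\ y_j\ne0\text{ or }z_j\ne0\},\qquad \mathcal B(\rho,c)=\{\lambda\ge1:\ \mathcal E(\lambda)\ge c\,r^\rho\},$$
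and define the upper density
$$\operatorname{dens}\mathcal B=\limsup_{\Lambda\to\infty}\frac1{\log\log\Lambda}\int_{\mathcal B\cap[e,\Lambda]}\frac{d\lambda}{\lambda\log\lambda}.$$
For $\gamma\le\rho<\min\{1,\theta\}$, set
$$\eta=1-\rho,\qquad\sigma=\rho/\gamma,\qquad\nu=\xi-\rho,\qquad Q=(\sigma-\rho)/\eta,$$
$$R(q)=\frac{(\xi-1)q}{\sigma-\eta q},\qquad \Delta(\rho)=\max_{1\le q\le Q}\frac{\log q}{\log R(q)}.\tag{1.3}$$
The restrictions on $\rho$ give $Q\ge1$ and $\sigma<\nu$. Hence $R(q)>q$ on $[1,Q]$ and $0\le\Delta(\rho)<1$. For these $\rho$ and every $c>0$ we prove
$$\operatorname{dens}\mathcal B(\rho,c)\le\min\{1,\ d\,\Delta(\rho)\}.$$
For each such $\rho$ and each $d\ge1$, we construct a problem for which equality holds with some $c>0$.

Below, $C$ and $c$ denote positive constants that may depend on the problem, on $k$ and on fixed auxiliary parameters, but not on $\lambda$. The symbol $\asymp$ denotes two-sided bounds with such constants.

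## 2 The penalty equation and its solution path

We begin by rewriting (1.1) as a regularized variational inequality, a type of problem studied, for example, in [2, 4]. On $\mathcal C=\{p:-b\le Ap\le0\}$ define
$$g(p)=(Ap+b)^k-(-Ap)^k.$$
Then $g$ is bounded and $A^\top g$ is monotone on $\mathcal C$. We use the notation
$$t=\log(1/r),\qquad X_t=x_\lambda-x,\qquad\Phi_t=f(x_\lambda)-f(x),\qquad X_\infty=\Phi_\infty=0.$$

**Lemma 2.1** *Problem 1.1 and equation (1.1) have unique solutions, the latter continuous in $\lambda$. For $t,t'\in[0,\infty]$,*
$$\|X_t\|\le Ce^{-t},\qquad(\Phi_t-\Phi_{t'})^\top(X_t-X_{t'})\le C(e^{-\xi t}+e^{-\xi t'}).\tag{2.1}$$
*Moreover,*
$$\mathcal E(\lambda)\asymp\|\Phi_t\|+\varepsilon,\tag{2.2}$$
*and for large $t$ the vectors $X_t$ lie in a fixed subspace $V$ of dimension $d$.*

PROOF. The last two equations of (1.1) say that $x_\lambda\in\mathcal C$ and
$$[y_\lambda]_+=\varepsilon(-Ax_\lambda)^k,\qquad[z_\lambda]_+=\varepsilon(Ax_\lambda+b)^k.\tag{2.3}$$
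Thus solutions of (1.1) correspond one-to-one to solutions $(x_\lambda,-[y_\lambda]_-,-[z_\lambda]_-)$ of Problem 1.1 with $f+\varepsilon A^\top g$ in place of $f$. That problem is the KKT system of the variational inequality for $f+\varepsilon A^\top g$ on $\mathcal C$. For each $\varepsilon\ge0$ this inequality has exactly one solution, because its mapping is continuous and $\xi$-monotone on a non-empty closed convex set [4, Theorem 2.3.3].

Since $b>0$, the vectors $[z_\lambda]_-$ and $[y_\lambda]_-$ have disjoint supports. They are therefore the positive and negative parts of
$$[z_\lambda]_--[y_\lambda]_-=(AA^\top)^{-1}Af(x_\lambda)+\varepsilon g(x_\lambda).\tag{2.4}$$
This proves uniqueness of the multipliers, also for $\varepsilon=0$.

Test the variational inequalities for $\varepsilon$ and $\varepsilon'$ with each other's solutions and add. The properties of $g$ give
$$\alpha\|X_t-X_{t'}\|^\xi\le(\Phi_t-\Phi_{t'})^\top(X_t-X_{t'})\le C|\varepsilon-\varepsilon'|\,\|X_t-X_{t'}\|.$$
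This yields (2.1) and, with (2.3)–(2.4), continuity.

The upper bound in (2.2) follows from (2.3)–(2.4). For the lower bound, the first equation of (1.1) gives $\|\Phi_t\|\le\|A\|\mathcal E(\lambda)$, while (2.3) and $y,z\le0$ give $\mathcal E(\lambda)\ge\varepsilon(b_1/2)^k$.

Finally, if $y_j<0$, then $(y_\lambda)_j<0$ for large $\lambda$, so that $(AX_t)_j=0$. The same holds if $z_j<0$. By A3 these equations define a subspace of dimension $d$. $\square$

The next lemma approximates $f$ along the whole path by linear maps, one for each scale. The averaging identity in its proof is familiar from the extension theory of monotone sets [3].

**Lemma 2.2** *For every $S\ge0$ there is a matrix $L_S$ such that, with $C$ independent of $S$ and $t$,*
$$\|L_S\|\le Ce^{(1-\gamma)S},\qquad\|\Phi_t-L_SX_t\|\le C(e^{-\gamma S}+e^{S-\xi t})\quad(t\ge0).\tag{2.5}$$

PROOF. Let $s=e^{-S}$ and $\tilde f(p)=f(x+p)-f(x)$. All arguments of $\tilde f$ below lie in a fixed ball. Take finitely supported probability weights $\pi_t$ on $[0,\infty]$, and let $\bar X,\bar\Phi$ be the averages of $X_t,\Phi_t$. By (2.1),
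$$\kappa:=\sum_t\pi_t\Phi_t^\top(X_t-\bar X)=\frac12\sum_{t,t'}\pi_t\pi_{t'}(\Phi_t-\Phi_{t'})^\top(X_t-X_{t'})\le C\sum_t\pi_te^{-\xi t}.$$
For a unit vector $v$ and $p=\bar X+sv$, monotonicity gives
$$0\le\sum_t\pi_t(\Phi_t-\tilde f(p))^\top(X_t-p)=\kappa-s(\bar\Phi-\tilde f(p))^\top v.$$
Hence, by A1,
$$\|\bar\Phi-\tilde f(\bar X)\|\le\kappa/s+Cs^\gamma.\tag{2.6}$$

Now let $(c_t)_{0\le t<\infty}$ be finitely supported, with $\sum|c_t|=1$. Apply (2.6) to the weights $[c_t]_+$ and to the weights $[c_t]_-$, placing the missing mass at $t=\infty$. Subtracting, and using A1 together with $a^\gamma\le s^\gamma+s^{\gamma-1}a$ for $a\ge0$, we obtain
$$\Big\|\sum c_t\Phi_t\Big\|\le C\Big(s^{\gamma-1}\Big\|\sum c_tX_t\Big\|+\sum|c_t|\,\omega_t\Big),\qquad\omega_t=s^\gamma+e^{-\xi t}/s.$$
By homogeneity this holds for every finitely supported family.

Give the space of pairs $(p,(c_t))$ the norm $s^{\gamma-1}\|p\|+\sum|c_t|\omega_t$. The linear map $(\sum c_tX_t,(c_t))\mapsto\sum c_t\Phi_t$ is defined on a subspace and has norm at most $C$. Extend each of its components by the Hahn–Banach theorem. The extension has the form $L_Sp+\sum c_tZ_t$, with $\|L_S\|\le Cs^{\gamma-1}$ and $\|Z_t\|\le C\omega_t$. Since $\Phi_t=L_SX_t+Z_t$, (2.5) follows. $\square$

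## 3 Convergence

We first treat optimization problems. The inequality used here is the standard Hölder form of the Baillon–Haddad inequality [1, 13], which we derive in the local form needed.

**Theorem 3.1** *If $f=\nabla F$, then $\mathcal E(\lambda)\le Cr^\theta$.*

PROOF. The function $G(p)=F(x+p)-F(x)-f(x)^\top p$ is convex and non-negative, and $G(X_t)\le\Phi_t^\top X_t\le Cr^\xi$. For a unit vector $v$ and $0<s\le1$, A1 gives
$$0\le G(X_t-sv)\le G(X_t)-s\Phi_t^\top v+Cs^{1+\gamma}.$$
Choosing $s=r^{\xi/(1+\gamma)}$, we get $\|\Phi_t\|\le Cr^\theta$. Since $\theta\le\xi/2\le\xi-1$, the result follows from (2.2). $\square$

Call $f$ *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real power functions. This class contains the semialgebraic mappings and those built from them by finitely many arithmetic operations, maxima and real powers. By Miller's theorems [6, 7], a real function on $(0,1]$ definable in this structure either vanishes near $0$ or is asymptotic to $ar^p$ as $r\to0$, for some $a\ne0$ and $p\in\mathbb R$.

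**Theorem 3.2** *If $f$ is tame, then $\mathcal E(\lambda)\le Cr^{\min\{1,\theta\}}$.*

PROOF. By uniqueness, $X_t$ and $\Phi_t$ are definable functions of $r$. If the assertion fails, some component of $\Phi_t$ satisfies $\phi(r)\sim ar^\rho$ with $a\neq0$ and $0<\rho<\min\{1,\theta\}$.

Consider the space spanned by the germs at $r=0$ of the components of $X_t$. Successive elimination of leading terms gives a basis $\phi_1,\dots,\phi_N$ with $\phi_i(r)\sim r^{p_i}$ and distinct $p_i$. By (2.1), $p_i\ge1$.

Use Lemma 2.2 with $S=\kappa\log(1/r)$, where $\rho/\gamma<\kappa<\xi-\rho$. It provides numbers $c_i(r)$ such that
$$\phi(ur)-\sum_ic_i(r)\phi_i(ur)=o(r^\rho)\quad\text{uniformly for }1\le u\le2.$$
Divide by the norm of the vector $(ar^\rho,c_1(r)r^{p_1},\dots,c_N(r)r^{p_N})$, and let $r\to0$ along a sequence on which the normalized vectors converge. We obtain a non-trivial linear relation among $u^\rho,u^{p_1},\dots,u^{p_N}$ on $[1,2]$. This is impossible, as the exponents are distinct. $\square$

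For the rest of this section only A1–A3 are assumed. We attach a vector and a linear form to each parameter at which the error is large.

**Lemma 3.1** *Let $\gamma\le\rho<\min\{1,\theta\}$ and $c>0$. There is a closed set $T\subset[1,\infty)$ containing the values of $t$ for all sufficiently large $\lambda\in\mathcal B(\rho,c)$, with the following property. There are vectors $u_t\in V$ and linear forms $\ell_t$ such that, for $t,t'\in T$,*
$$\ell_t(u_t)=1,\qquad\|u_t\|\le Ce^{-\eta t},\qquad\|\ell_t\|\le Ce^{\eta Qt},\qquad|\ell_t(u_{t'})|\le Ce^{[\sigma t-\nu t']_+}.\tag{3.1}$$

PROOF. Since $\varepsilon=o(r^\rho)$, (2.2) allows us to take
$$T=\{t\ge t_0:\ \|\Phi_t\|\ge c'e^{-\rho t}\}$$
with $c'$ small and $t_0$ large. Put $S_t=\sigma t+C_0$. As $\sigma<\nu$, choosing first $C_0$ and then $t_0$ large in (2.5) gives $\|\Phi_t-L_{S_t}X_t\|\le\frac12\|\Phi_t\|$ on $T$. Therefore
$$M_t:=\sup_{0\le S\le S_t}\|L_SX_t\|\ge\tfrac12\|\Phi_t\|\ge\tfrac12c'e^{-\rho t},$$
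and $M_t$ is finite. The vector $u_t=X_t/M_t$ has the required size. Also,
$$\|L_Su_t\|\le Ce^{[S-\nu t]_+}\qquad(S\ge0,\ t\in T).\tag{3.2}$$
For $S\le S_t$ this follows from the definition of $M_t$. For $S>S_t$ it follows from $\|L_SX_t\|\le\|\Phi_t\|+C(e^{-\rho t}+e^{S-\xi t})$.

Choose $S\le S_t$ with $\|L_Su_t\|\ge\frac12$, and define
$$\ell_t(v)=\frac{(L_Su_t)^\top L_Sv}{\|L_Su_t\|^2}.$$
Then $\ell_t(u_t)=1$ and $|\ell_t(v)|\le2\|L_Sv\|$. The remaining bounds follow from (2.5), (3.2) and $(1-\gamma)\sigma=\eta Q$. $\square$

This already shows that the rate in (1.2) is rarely attained.

**Theorem 3.3** *If $\gamma<1$ and $c>0$, then $\mathcal B(\gamma,c)$ contains $O(\log N)$ of the numbers $2,4,\dots,2^N$.*

PROOF. For $\rho=\gamma$ we have $\sigma=Q=1<\nu$. Suppose that $t_1<\dots<t_{d+1}$ lie in $T\cap[\tau,\nu\tau]$ and are at least $H$ apart. By (3.1), the matrix $(\ell_{t_i}(u_{t_l}))$ has unit diagonal and bounded entries, and its entries above the diagonal are $O(e^{-\eta H})$. For a large $H$, independent of $\tau$, it is non-singular. This contradicts $\dim V=d$.

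Hence each set $T\cap[\tau,\nu\tau]$ is covered by $d$ intervals of length $H$, and $T\cap[1,\tau]$ by $O(\log\tau)$ such intervals. The values of $t$ corresponding to $\lambda=2^i$ form an arithmetic progression, so the result follows. $\square$

We now prove the main estimate. The proof follows a volume through a one-parameter family of rescalings, an idea suggested by the parametric geometry of numbers [9].

**Theorem 3.4** *If $\gamma\le\rho<\min\{1,\theta\}$ and $c>0$, then*
$$\operatorname{dens}\mathcal B(\rho,c)\le d\,\Delta(\rho).$$

PROOF. Since $d\lambda/(\lambda\log\lambda)=dt/t$, it suffices to bound the upper density of $T$ with respect to $dt/t$. We may assume that $T$ is unbounded. Fix $0<\delta<\eta$, and put
$$\eta'=\eta-\delta,\qquad \zeta=\nu-\eta'=\xi-1+\delta.$$

*Step 1. A covering of $T$.* Let $H\ge1$, to be fixed below, and let $a_1=\min T$. Given $a_i\in T$, the supremum of $|\ell_{a_i}(u_t)|e^{\delta t}$ over $t\in T$, $t\ge a_i$, is finite and at least $e^{\delta a_i}$. Choose $\tau_i\in T$, $\tau_i\ge a_i$, at which at least half of this supremum is reached. Set
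$$a_{i+1}=\min\big(T\cap[\tau_i+H,\infty)\big),\qquad v_i=e^{\delta\tau_i}u_{\tau_i},\qquad D_i=\ell_{a_i}/\ell_{a_i}(v_i).$$
Then $T\subset\bigcup_i[a_i,\tau_i+H]$. From $|\ell_{a_i}(v_i)|\ge\frac12e^{\delta a_i}$ and (3.1) we obtain
$$\|v_i\|\le Ce^{-\eta'\tau_i},\qquad\eta'\tau_i\le\eta Qa_i+C,\tag{3.3}$$
$$D_i(v_i)=1,\qquad|D_i(v_l)|\le2\ \ (l>i),\qquad|D_i(v_l)|\le Ce^{-\delta H}e^{[\sigma a_i-\nu\tau_l]_+}\ \ (l<i).\tag{3.4}$$
Here $C$ is independent of $H$. Consider matrices of order at most $d+1$ with unit diagonal, entries of modulus at most $2$ above it, and entries of modulus at most $Ce^{-\delta H}$ below it. Fix $H$ so large that all of them have determinant at least $\frac12$.

*Step 2. A lower bound for a volume.* Let $d'\in[1,d]$ be the dimension of the span of the $v_l$, and compute determinants in an orthonormal basis of that span. For $S\ge0$ define
$$v_l(S)=e^{-[S-\nu\tau_l]_+}v_l,\qquad W(S)=\max_{|J|=d'}\big|\det(v_l(S))_{l\in J}\big|,\qquad I(S)=\{i:\sigma a_i\le S<\nu\tau_i\}.$$
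The maximum is positive, and it is attained because $v_l\to0$.

Write $I=I(S)$. By (3.4) and the choice of $H$, every principal minor of $(D_i(v_l))_{i,l\in I}$ of order at most $d+1$ is at least $\frac12$. Consequently $|I|\le d'$, and the determinant of this matrix is at least $\frac12$. Also by (3.4),
$$|D_i(v_l(S))|\le C\quad\text{for all }i\in I\text{ and all }l.$$

Let $J$ attain $W(S)$. Let $B$ be the matrix whose columns are the coordinates of $v_i$, $i\in I$, in the basis $(v_l(S))_{l\in J}$. Then
$$(D_i(v_l))_{i,l\in I}=(D_i(v_l(S)))_{i\in I,\,l\in J}\;B.$$
By the Cauchy–Binet formula, some minor of $B$ of order $|I|$ has modulus at least $1/C$. Exchange the corresponding basis vectors for $v_i$, $i\in I$. This gives an index set $J'\supset I$ whose determinant at $S$ has modulus at least $W(S)/C$. If $I$ is empty, take $J'=J$.

Suppose that $I(\cdot)$ is constant on $[S,S')$. Between $S$ and $S'$ the vectors indexed by $I$ do not change, and each of the others is multiplied by at least $e^{-(S'-S)}$. Using $J'$, we find
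$$W(S')\ge C^{-1}e^{-(d'-|I|)(S'-S)}W(S).$$
The set $I(\cdot)$ changes only at the points $\sigma a_i$ and $\nu\tau_i$, and $\sigma a_i<\nu\tau_i$. Iterating from $0$ therefore gives, with a constant $C_1>0$,
$$-\log W(S)\le C+d'S+\sum_i[S-\nu\tau_i]_++\sum_{i:\,\sigma a_i\le S}(C_1-S+\sigma a_i).$$
The $a_i$ are $H$-separated. Thus the last sum has a bounded number of positive terms, each at most $C_1$. Moreover, $C_1-S+\sigma a_i>0$ for every index absent from that sum. It follows that, for all $j\ge1$ and $S\ge0$,
$$-\log W(S)\le(d'-j)S+\sum_i[S-\nu\tau_i]_++\sigma\sum_{i\le j}a_i+Cj.\tag{3.5}$$

*Step 3. An upper bound for the volume.* Let $j>d'$ and choose $S=\eta'\tau_j+\zeta\tau_{j-d'}$. Then $\nu\tau_{j-d'}\le S\le\nu\tau_j$. By (3.3), $\|v_l(S)\|\le Ce^{-h_l}$, where
$$h_l=\eta'\tau_l+[S-\nu\tau_l]_+=\max\{\eta'\tau_l,\ S-\zeta\tau_l\}.$$
We have $h_l\le\eta'\tau_j$ for $j-d'<l\le j$, and $h_l\ge\eta'\tau_j$ for every other $l$. Hadamard's inequality gives
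$$-\log W(S)\ge\sum_{l=j-d'+1}^jh_l-C.$$
Compare this with (3.5). All terms involving $S$ cancel, and we are left with
$$\eta'\sum_{i\le j}\tau_i+\zeta\sum_{i\le j-d'}\tau_i\le\sigma\sum_{i\le j}a_i+Cj.$$
Put $\tau_i=\tau_1$ for $i\le0$. After enlarging $C$, we have for every $j\ge1$
$$\sum_{i=1}^jp_i\le\sum_{i=1}^jP_i,\qquad\text{where}\quad p_i=\eta'\tau_i+\zeta\tau_{i-d'},\quad P_i=\sigma a_i+C.\tag{3.6}$$

*Step 4. The density.* The weights $1/P_i$ decrease, so (3.6) and summation by parts give
$$\sum_{i=1}^j\log\frac{p_i}{P_i}\le\sum_{i=1}^j\frac{p_i-P_i}{P_i}\le0.$$
Since $a_i\to\infty$, this implies
$$\sum_{i=1}^j\log\frac{\tau_i}{a_i}+\sum_{i=1}^j\log\Big(\eta'+\zeta\frac{\tau_{i-d'}}{\tau_i}\Big)\le j\log\sigma+o(j).$$
Let $q_j$ and $R_j$ be the geometric means, over $1\le i\le j$, of $\tau_i/a_i$ and $\tau_i/\tau_{i-d'}$ respectively. The function $s\mapsto\log(\eta'+\zeta e^{-s})$ is convex. Jensen's inequality and (3.3) therefore yield
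$$q_j(\eta'+\zeta/R_j)\le\sigma+o(1),\qquad1\le q_j\le\eta Q/\eta'+o(1).\tag{3.7}$$
By telescoping, $j\log R_j\le d\log\tau_j$.

The first $j$ intervals $[a_i,\tau_i+H]$ have total $dt/t$-measure $j\log q_j+o(j)$. The upper density of the union of all these intervals can be computed along their right endpoints. Hence (3.7) gives
$$\operatorname{dens}\mathcal B(\rho,c)\le d\limsup_{j\to\infty}\frac{\log q_j+o(1)}{\log R_j}\le d\max_{1\le q\le\eta Q/\eta'}\frac{\log q}{\log\big(\zeta q/(\sigma-\eta'q)\big)}.$$
On this range $\sigma-\eta'q\ge\rho>0$. The denominator stays away from zero because $\zeta+\eta'=\nu>\sigma$. Letting $\delta\to0$ proves the theorem. $\square$

## 4 Examples

We now show that all four theorems are sharp. Fix $\xi\ge2$, $k>0$ and integers $1\le d<m=n$. Fix also any $b>0$ and any invertible $A$, for instance a backward difference matrix.

Define $w^*_i=-\frac34b_i$ and $y_i^*=0$ for $i\le d$, and $w_i^*=0$ and $y_i^*=-1$ for $i>d$. Let $h$ be a monotone mapping satisfying A1 with $h(0)=0$, and put
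$$f(p)=A^\top\big(h(w)+J(w)+y^*\big),\qquad w=Ap-w^*,\qquad J_i(w)=|w_i|^{\xi-2}w_i.\tag{4.1}$$
Since $J$ is $\xi$-monotone and locally Lipschitz, A1–A3 hold. The solution of Problem 1.1 is given by $w=0$, $y=y^*$, $z=0$, so $d$ has its previous meaning.

Along the penalty path write $w=Ax_\lambda-w^*$. For large $\lambda$, Lemma 2.1 shows that $w_i=0$ for $i>d$ and that the first $d$ constraints are inactive. By (2.4),
$$h_i(w)+|w_i|^{\xi-2}w_i=-\varepsilon g_i(x_\lambda)\in[c_1\varepsilon,c_2\varepsilon]\qquad(i\le d).\tag{4.2}$$
Here $c_1,c_2>0$ depend only on $b$ and $k$, because $-g_i(x_\lambda)\to(3b_i/4)^k-(b_i/4)^k$. As $\|J(w)\|\le C\varepsilon$, (2.2) becomes
$$\mathcal E(\lambda)\asymp\|h(w)\|+\varepsilon.\tag{4.3}$$

**Theorem 4.1** *For each $0<\gamma\le1$ there is a tame gradient $f$ satisfying A1–A2 with $\mathcal E(\lambda)\asymp r^\theta$. There is also a tame $f$ satisfying A1–A2 with $\mathcal E(\lambda)\asymp r$. Hence the exponents in Theorems 3.1 and 3.2 are optimal.*

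PROOF. Let $p=\xi/(1+\gamma)\ge1$. If $p=1$, then $r^\theta=\varepsilon$ and we take $h=0$. Otherwise, let $\Pi$ be the projection onto the convex set $K=\{w:w_m\le-|w_1|^p\}$, and take
$$h(w)=\nabla\frac{\operatorname{dist}(w,K)^{1+\gamma}}{1+\gamma}=\|w-\Pi w\|^{\gamma-1}(w-\Pi w).$$
This is the gradient of a convex function, and it is tame. It is $\gamma$-Hölder because $I-\Pi$ is non-expansive.

Suppose that $w_m=0$. Then $\operatorname{dist}(w,K)\le|w_1|^p$. The vector $w-\Pi w$ is a non-negative multiple of $(p|a|^{p-1}\operatorname{sgn}a,0,\dots,0,1)$, where $a=(\Pi w)_1$. Hence $a$ lies between $0$ and $w_1$, and
$$w_1h_1(w)\ge0,\qquad|h_1(w)|\le p|w_1|^{p\gamma+p-1}=p|w_1|^{\xi-1}.$$
By (4.2), $w_1>0$ and $w_1\asymp r$ for large $\lambda$. Every point of $K$ has first coordinate at most $w_1/2$ or last coordinate at most $-(w_1/2)^p$. Thus $\operatorname{dist}(w,K)\asymp r^p$, and (4.3) gives $\mathcal E(\lambda)\asymp r^{p\gamma}=r^\theta$.

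For the second assertion take $h(w)=(w_m,0,\dots,0,-w_1)^\top$. Then (4.2) gives $w_1\asymp r$, and (4.3) gives $\mathcal E(\lambda)\asymp r$. $\square$

**Remark 4.1** When $p>1$, no extrapolation from the penalty solutions can improve the rate $r^\theta$ uniformly. In the first example,
$$(\Pi w)_m\le-cr^p\quad\text{for all }\lambda\ge1,$$
with some $c\in(0,1)$. For large $\lambda$ this follows from $(\Pi w)_1\ge w_1-w_1^p$. For bounded $\lambda$ it follows by continuity: $(\Pi w)_m=0$ would force $w_1=h_1(w)=0$, contrary to (2.4).

Given $\Lambda$, replace $K$ by $K\cap\{w_m\le-cr_\Lambda^p\}$, where $r_\Lambda$ is the value of $r$ at $\Lambda$. The same constants serve in A1–A2, and the solutions of (1.1) are unchanged for all $\lambda\le\Lambda$. However, the exact multiplier $y_m$ changes from $-1$ to $-1+c^\gamma r_\Lambda^\theta$.

The last construction adds small rotations at rapidly decreasing scales and assigns them to the $d$ free coordinates in turn. Each is the monotone field of a convex–concave function, as in Rockafellar [8]. Their sum is estimated in the same way as a Weierstrass series.

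**Theorem 4.2** *Let $0<\gamma\le\rho<\min\{1,\theta\}$. There are a mapping $f$ satisfying A1–A2 and a constant $c>0$ such that*
$$\operatorname{dens}\mathcal B(\rho,c)=\min\{1,d\,\Delta(\rho)\}.$$
*If $d\,\Delta(\rho)\ge1$, this set contains all large $\lambda$. If $\rho=\gamma$, it contains at least $c\log N$ of the numbers $2,4,\dots,2^N$ for large $N$.*

PROOF. Let $\omega$ be the odd function with $\omega(a)=\min\{[a-1]_+,1\}$ for $a\ge0$, and let $\chi(a)=\int_0^a(1-|\omega(s)|)\,ds$. Then $\chi$ is non-decreasing, $\chi(a)=a$ on $[-1,1]$, $|\chi|\le\frac32$, and $|\chi''|=\omega'$ almost everywhere. The planar field
$$\Psi(a,s)=\big(\chi'(a)\chi(s)+2\omega(a),\ \ -\chi(a)\chi'(s)+2\omega(s)\big)^\top$$
is bounded and Lipschitz. Almost everywhere its Jacobian has non-negative diagonal entries and opposite off-diagonal entries. Hence $\Psi$ is monotone. Note that $\Psi(a,0)=(2\omega(a),-\chi(a))^\top$.

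Let $q$ attain the maximum in (1.3), and let $R=R(q)$. For $j\ge1$ put
$$t_j=R^{j/d},\qquad s_j=e^{-\sigma t_j},\qquad l_j=e^{-(\rho+\eta q)t_j},\qquad\kappa_j=s_j^{1+\gamma}/l_j=e^{-(\sigma-\eta q)t_j}.$$
The condition $q\le Q$ and the definition of $R$ give, respectively,
$$l_j\ge s_j,\qquad\kappa_{j+d}=e^{-(\xi-1)qt_j}.\tag{4.4}$$
Let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Define
$$G_jw=\big(w_{i(j)}/l_j,\ w_m/s_j\big)^\top,\qquad h(w)=c_0\sum_{j\ge1}s_j^{1+\gamma}G_j^\top\Psi(G_jw),$$
where $c_0>0$ will be chosen small.

Each term is monotone and vanishes at $0$. Since $\|G_j\|\le1/s_j$, its increment between $w$ and $w'$ has norm at most
$$C\min\{s_j^\gamma,\ s_j^{\gamma-1}\|w-w'\|\}.$$
We have $s_{j+1}/s_j\le s_2/s_1<1$ and $0<\gamma<1$. Splitting the sum according to whether $s_j\le\|w-w'\|$ shows that $h$ is $\gamma$-Hölder. Define $f$ by (4.1).

When $w_m=0$, we have for $i\le d$
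$$h_i(w)=2c_0\sum_{j:\,i(j)=i}\kappa_j\,\omega(w_i/l_j),\qquad h_m(w)=-c_0\sum_js_j^\gamma\,\chi(w_{i(j)}/l_j).\tag{4.5}$$
By (4.2), $w_1,\dots,w_d$ are positive for large $\lambda$. There is therefore no cancellation in $h_m(w)$.

Let $H_0=k\log2/(\xi-1)$. Suppose that $j$ is large and
$$t_j-H_0\le t\le qt_j,\tag{4.6}$$
and put $i=i(j)$. If $w_i\le l_j$, only the indices $j+d,j+2d,\dots$ contribute to $h_i(w)$. By (4.4),
$$h_i(w)\le Cc_0\kappa_{j+d}\le Cc_0\varepsilon,$$
with $C$ independent of $c_0$. Fix $c_0$ so that $Cc_0\le c_1/2$. Then (4.2) gives $w_i\ge cr$.

Thus $w_i\ge\min\{l_j,cr\}$ in every case. From (4.3), (4.5) and (4.6),
$$\mathcal E(\lambda)\ge c\,s_j^\gamma\min\{1,r/l_j\}=c\min\{e^{-\rho t_j},\ e^{\eta qt_j-t}\}\ge c'e^{-\rho t}=c'r^\rho.$$

In the variable $\log t$, the intervals $[t_j,qt_j]$ have length $\log q$ and spacing $(\log R)/d$. Their union has density $\min\{1,d\Delta(\rho)\}$, and it is a half-line if $d\Delta(\rho)\ge1$. Theorem 3.4 supplies the reverse inequality for the density.

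Finally, each interval (4.6) with $j$ large contains a value of $t$ for which $\lambda$ is a power of $2$. If $\rho=\gamma$, then $q=1$ and these intervals are eventually disjoint. Since $t_j=R^{j/d}$, the last assertion follows. $\square$

Theorems 3.4 and 4.2 together have the following consequence.

**Corollary 4.1** *Let $d\ge1$ and $\gamma\le\rho<\min\{1,\theta\}$. A problem satisfying A1–A3, with this value of $d$ and with $\mathcal E(\lambda)\ge cr^\rho$ for some $c>0$ and all large $\lambda$, exists if and only if $d\,\Delta(\rho)\ge1$.*

**Remark 4.2** Take $\xi=2$ and $\gamma=\frac12$. The bound of [11] is $\lambda^{-k/2}$, whereas the optimal bound for gradients and for tame mappings is $\lambda^{-2k/3}$. For a general mapping with $d=1$, no lower bound $c\lambda^{-k\rho}$ with $\rho<\frac23$ can hold for all large $\lambda$.

For $d=2$ and $\frac12\le\rho<\frac23$, the criterion of Corollary 4.1 is that $2\rho\ge(1-\rho)q+1/q$ for some $q\in[1,\rho/(1-\rho)]$. This is equivalent to $\rho^2\ge1-\rho$. The slowest rate that can be sustained with $d=2$ is therefore $\lambda^{-k(\sqrt5-1)/2}$.

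## 5 Conclusion

Under A1–A3, the multipliers produced by (1.1) converge at the optimal rate $\lambda^{-k\gamma\xi/((1+\gamma)(\xi-1))}$ when the problem comes from minimization. For tame mappings, the optimal rate is the slower of this and $\lambda^{-k/(\xi-1)}$. For general mappings with $\gamma<1$, Wang's exponent is optimal but is attained only rarely, and each exponent $\rho$ with $\gamma<\rho<\min\{1,\theta\}$ has largest possible density $\min\{1,d\Delta(\rho)\}$. All these results concern a fixed discretization; the dependence of the constants on the mesh has not been considered.

## References

[1] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26**, 137–150 (1977).

[2] C. Charitha, J. Dutta and D.R. Luke, Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, arXiv:1410.3695 (2014).

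[3] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.*, **15**, 445–447 (1964).

[4] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[5] C.C. Huang and S. Wang, A penalty method for a mixed nonlinear complementarity problem, *Nonlinear Analysis*, **75**, 588–597 (2012).

[6] C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, **68**, 79–94 (1994).

[7] C. Miller, Exponentiation is hard to avoid, *Proc. Amer. Math. Soc.*, **122**, 257–259 (1994).

[8] R.T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math.*, **18**, Part 1, 241–250 (1970).

[9] W.M. Schmidt and L. Summerer, Parametric geometry of numbers and applications, *Acta Arith.*, **140**, 67–91 (2009).

[10] S. Wang, A power penalty method for a finite-dimensional obstacle problem with derivative constraints, *Optim. Lett.*, **8**, 1799–1811 (2014).

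[11] S. Wang, A penalty approach to a discretized double obstacle problem with derivative constraints, *J. Glob. Optim.*, **62**, 775–790 (2015).

[12] S. Wang and X.Q. Yang, A power penalty method for a bounded nonlinear complementarity problem, *Optimization*, **64**, 2377–2394 (2015).

[13] Y. Ying and D.-X. Zhou, Unregularized online learning algorithms with general loss functions, *Appl. Comput. Harmon. Anal.*, **42**, 224–244 (2017).

[14] K. Zhang, X.Q. Yang and S. Wang, Solution method for discrete double obstacle problems based on a power penalty approach, *J. Ind. Manag. Optim.*, **18**, 1261–1274 (2022).

[15] J.-X. Zhao and S. Wang, A power penalty approach to a discretized obstacle problem with nonlinear constraints, *Optim. Lett.*, **13**, 1483–1504 (2019).
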